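# The 2ν-SVM and the 2C-SVM: A Characterization of the Parameter Correspondence

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-sensitive support vector machines (SVMs) come in two equivalent forms, the $2C$-SVM and the $2\nu$-SVM, whose parameters are linked by a data-dependent function $\nu(C,\gamma)$. Davenport showed that, for a fixed cost asymmetry $\gamma$, this function decreases continuously in $C$ from an explicit maximum. In this paper we let both parameters vary, add one concavity condition, and prove the converse: a function satisfies these conditions if and only if it is a uniform limit of the functions produced by training sets. Four features suffice for this, and three do not. We also determine the best data-independent inequality between the values of $\nu$ at any two parameter settings. It shows that $\nu$ is Hölder continuous in $\gamma$, uniformly over all training sets and kernels, with optimal exponent $1/2$.

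## 1 Introduction

A classifier is often used where a miss and a false alarm have different consequences. An SVM accounts for this by charging the two classes different penalties. The result is the $2C$-SVM [1], with parameters $(C,\gamma)$, or, if one starts from the $\nu$-SVM [2], the $2\nu$-SVM [3], with parameters $(\nu,\gamma)$. Either method must be tuned over a two-dimensional space, so it matters how the two spaces fit together.

Chang and Lin [4] related $C$ to $\nu$ for equal penalties. The main theorem of Davenport [5] extends their result to each fixed $\gamma$; see also [6, 7]. The relationship has been interpreted through reduced convex hulls [8] and, recently, as an equivalence of thermodynamic ensembles [9]. Path algorithms compute it for a given training set [10–12], although the path can be exponentially long [13]. To our knowledge, these works neither determine which relationships can occur nor give a data-independent comparison between different values of $\gamma$. We answer the first question up to uniform approximation, and the second with the best constant.

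Section 2 recalls the two formulations. Section 3 states the theorem of [5] and introduces the additional condition. Section 4 shows that this condition is necessary, using standard convex analysis. Section 5 contains our three theorems, which treat finite grids of parameters, pairs of parameters, and the whole parameter space. We conclude in Section 6 and prove the theorems in Section 7. The main new ingredients are a construction of training sets in $\mathbb R^4$ with prescribed dual solutions, and an obstruction in lower dimensions.

Several ideas come from other fields. The finite system of inequalities is modeled on Afriat's theorem [14]. Using such a system to find exact worst-case constants follows Taylor, Hendrickx, and Glineur [15]. The converse is in the spirit of the theorem that any nonincreasing convergence curve is possible for GMRES [16].

## 2 Review of Cost-Sensitive SVMs

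A training set consists of vectors $\mathbf x_1,\dots,\mathbf x_n$ in a real Hilbert space, with labels $y_i\in\{+1,-1\}$. We regard the $\mathbf x_i$ as feature vectors, so every positive definite kernel is covered. A training set *in* $\mathbb R^d$ uses the linear kernel on $d$ features. Let $I_\pm=\{i:y_i=\pm1\}$ and $n_\pm=|I_\pm|$, and assume $n_\pm\ge1$. We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$.

For $C>0$ and $0<\gamma<1$, the class penalties are $C_+=C\gamma$ and $C_-=C(1-\gamma)$. The *residual* of a classifier $(\mathbf w,b)$ at the $i$th point is $e(i)=1-y_i(\langle\mathbf w,\mathbf x_i\rangle+b)$. The $2C$-SVM is

$$(P_{2C})\qquad \min_{\mathbf w,b}\ \frac12\|\mathbf w\|^2+C_+\sum_{i\in I_+}e(i)^++C_-\sum_{i\in I_-}e(i)^+ .$$

With $\mathbf w(\boldsymbol\alpha)=\sum_i\alpha_iy_i\mathbf x_i$, its dual is

$$(D_{2C})\qquad \max_{\boldsymbol\alpha}\ \sum_i\alpha_i-\frac12\|\mathbf w(\boldsymbol\alpha)\|^2$$

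$$\text{subject to}\quad 0\le\alpha_i\le C_\pm\ \text{ for } i\in I_\pm,\qquad \sum_i\alpha_iy_i=0 .$$

Both optima are attained and the optimal values agree. The dual of the $2\nu$-SVM is

$$(D_{2\nu})\qquad \min_{\boldsymbol\alpha}\ \frac12\|\mathbf w(\boldsymbol\alpha)\|^2$$

$$\text{subject to}\quad 0\le\alpha_i\le\frac\gamma n\ \text{ for } i\in I_+,\quad 0\le\alpha_i\le\frac{1-\gamma}n\ \text{ for } i\in I_-,\quad \sum_i\alpha_iy_i=0,\quad\sum_i\alpha_i\ge\nu .$$

It is also parametrized by $\nu_+=\nu n/(2\gamma n_+)$ and $\nu_-=\nu n/(2(1-\gamma)n_-)$. For nontrivial solutions, these bound the fractions of margin errors in the two classes [3].

## 3 The Parameter Map

Throughout the paper we fix a rational class proportion $\pi=n_+/n\in(0,1)$ and let $n$ vary. Put

$$\nu_{\max}(\gamma)=2\min\{\gamma\pi,\ (1-\gamma)(1-\pi)\}.$$

All optimal solutions $\boldsymbol\alpha^*$ of $(D_{2C})$ have the same sum. The *parameter map* of the training set is

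$$\nu(C,\gamma)=\frac1{Cn}\sum_i\alpha_i^*,\qquad (C,\gamma)\in\Omega=(0,\infty)\times(0,1).$$

The following is known for each fixed $\gamma$ [5, Theorems 1 and 3, Lemma 3]. A vector $\boldsymbol\alpha$ solves $(D_{2C})$ exactly when $\boldsymbol\alpha/(Cn)$ solves $(D_{2\nu})$ with $\nu=\nu(C,\gamma)$. The function $\nu(\cdot,\gamma)$ is continuous and nonincreasing, with limit $\nu_{\max}(\gamma)$ at $0$ and a limit $\nu_*(\gamma)\ge0$ at $\infty$. The problem $(D_{2\nu})$ is infeasible for $\nu>\nu_{\max}$, has value zero for $\nu\le\nu_*$, and is equivalent to some $(D_{2C})$ for every other $\nu$.

The parameter map therefore carries the whole relationship between the two parameter spaces. Condition (A1) below records what [5] proves about its shape, and (A2) is the condition we add.

**Definition.** A function $\nu:\Omega\to[0,\infty)$ is *admissible* if it satisfies the following.

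**(A1)** For each $\gamma$, the function $\nu(\cdot,\gamma)$ is continuous and nonincreasing, and tends to $\nu_{\max}(\gamma)$ as $C\to0$.

**(A2)** The quantity $\displaystyle C^2\int_C^\infty\frac{\nu(t,\gamma)}{t^2}\,dt$ is a concave function of $(C_+,C_-)\in(0,\infty)^2$.

## 4 Properties of the Parameter Map

We first remove $n$ from the problem. Let

$$c=(c_+,c_-)=(\pi C_+,(1-\pi)C_-)\in Q=(0,\infty)^2,\qquad \bar S(c)=2\min(c_+,c_-)=C\nu_{\max}(\gamma).$$

Fixing $\gamma$ restricts $c$ to a ray. Set $\boldsymbol\beta=\boldsymbol\alpha/n$, rename $\sqrt n\,\mathbf x_i$ as $\mathbf x_i$, and divide the objectives by $n$. This rescaling is a bijection on the training sets in any given space, and we use it from now on. The $2C$-SVM becomes

$$\min_{\mathbf w,b}\Big\{\frac12\|\mathbf w\|^2+c\cdot L(\mathbf w,b)\Big\}=\max_{\boldsymbol\beta\in F(c)}\Big\{\sum_i\beta_i-\frac12\|\mathbf w(\boldsymbol\beta)\|^2\Big\}.\tag{1}$$

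Here $L=(L_+,L_-)$, where $L_\pm$ is the average of $e(i)^+$ over $I_\pm$. The set $F(c)$ is defined by $\sum_i\beta_iy_i=0$ and $0\le\beta_i\le u_i$, where $u_i=c_\pm/n_\pm$ for $i\in I_\pm$. Expanding $\sum_i\beta_ie(i)$ shows that, for every $(\mathbf w,b)$ and every $\boldsymbol\beta\in F(c)$,

$$\langle\mathbf w,\mathbf w(\boldsymbol\beta)\rangle+c\cdot L(\mathbf w,b)-\sum_i\beta_i=\sum_i\big[(u_i-\beta_i)e(i)^++\beta_ie(i)^-\big]\ge0 .\tag{2}$$

A *profile* is a function $\Psi(R,c)$ on $[0,\infty)\times Q$ that is jointly concave, positively homogeneous of degree one, nondecreasing in each variable, and continuous in $R$, with $0\le\Psi(R,c)\le\bar S(c)$. It is *full at* $c$ if $\sup_R\Psi(R,c)=\bar S(c)$, and *full* if this holds for all $c$. For a profile we define

$$P(c)=\max_{R\ge0}\Big\{\Psi(R,c)-\frac12R^2\Big\},\qquad S(c)=\Psi(R(c),c)=P(c)+\frac12R(c)^2,$$

where $R(c)$ is the unique maximizer. Subscripts on $\Psi$ carry over to $P$, $R$ and $S$. We use two kinds of profile.

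First, a training set has the full profile

$$\Psi(R,c)=\max\Big\{\sum_i\beta_i:\ \boldsymbol\beta\in F(c),\ \|\mathbf w(\boldsymbol\beta)\|\le R\Big\}.$$

It is concave and homogeneous because the constraints define a convex cone in $(\boldsymbol\beta,R,c)$, and it is continuous at $R=0$ by compactness. For this profile, $P(c)$ is the value of (1), and every optimal $\boldsymbol\beta$ has $\|\mathbf w(\boldsymbol\beta)\|=R(c)$ and $\sum_i\beta_i=S(c)$. Thus $S(c)=C\nu(C,\gamma)$.

Second, any nonempty set $Z$ of pairs $(r,\ell)\in[0,\infty)\times[0,\infty)^2$ has the profile

$$\Psi_Z(R,c)=\min\Big\{\bar S(c),\ \inf_{(r,\ell)\in Z}(rR+c\cdot\ell)\Big\}.$$

Continuity at $R=0$ follows here from monotonicity and upper semicontinuity. Since $rR-R^2/2\le r^2/2$, for $(r,\ell)\in Z$ we have

$$\Psi_Z(r,c)=r^2+c\cdot\ell\quad\Longrightarrow\quad R_Z(c)=r,\quad S_Z(c)=r^2+c\cdot\ell,\quad P_Z(c)=\tfrac12r^2+c\cdot\ell.\tag{3}$$

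**Proposition 1.** *For any profile, $P$ is concave. For each $c$, the function $t\mapsto S(tc)/t$ is continuous and nonincreasing, with limit $\sup_R\Psi(R,c)$ at $0$ and limit $\Psi(0,c)$ at $\infty$. Moreover,*

$$P(c)=\int_1^\infty S(tc)\,t^{-3}\,dt.\tag{4}$$

*If the profile is full, then $S(c)/C$ is an admissible function of $(C,\gamma)$.*

*Proof.* The function $P$ is a partial maximum of a jointly concave function, so it is concave. By homogeneity, for $\rho>0$,

$$G(\rho):=\rho^2P(c/\rho)=\max_{R\ge0}\Big\{\rho\Psi(R,c)-\frac12R^2\Big\},$$

with maximizer $\rho R(c/\rho)$. Hence $G$ is convex, and $\rho S(c/\rho)$ is a subgradient at $\rho$. Also $G(\rho)/\rho=\rho P(c/\rho)$ is concave, being a perspective of $P$. These two facts give opposite inequalities between the one-sided derivatives of $G$. So $G$ is differentiable, and $G'(\rho)=\rho S(c/\rho)$ is continuous and nondecreasing.

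Since $G(0+)=0$, integrating $G'$ over $(0,1)$ gives (4). The limits of $G'$ at $0$ and $\infty$ are those of $G(\rho)/\rho=\max_R\{\Psi(R,c)-R^2/(2\rho)\}$, namely $\Psi(0,c)$ and $\sup_R\Psi(R,c)$. Finally, when $\nu=S/C$, the integral in (4) is the quantity in (A2). □

**Proposition 2.** *Let $\Gamma$ be $Q$ or a ray in $Q$, and let $S$ be any function on $\Gamma$ with $0\le S\le\bar S$. Suppose that $S(tc)/t$ is continuous and nonincreasing in $t$, and that the function $P$ defined by (4) is concave on $\Gamma$. Then there are $r(c)\ge0$ and $\ell(c)\in[0,\infty)^2$ such that*

$$S(c')\le r(c)r(c')+c'\cdot\ell(c)\quad\text{for all }c,c'\in\Gamma,\ \text{ with equality if }c=c'.\tag{5}$$

*Moreover, $S=S_Z$ on $\Gamma$ for $Z=\{(r(c),\ell(c)):c\in\Gamma\}$.*

*Proof.* Let $\ell(c)$ be a supergradient of $P$ at $c$, chosen parallel to $c$ if $\Gamma$ is a ray. The corresponding affine majorant of $P$ is nonnegative on the cone $\Gamma$, so its coefficients are nonnegative. Write its constant term as $r(c)^2/2$. For $c'\in\Gamma$ and $\rho>0$ we obtain

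$$G(\rho):=\int_0^\rho tS(c'/t)\,dt=\rho^2P(c'/\rho)\le\tfrac12\rho^2r(c)^2+\rho\,c'\cdot\ell(c).$$

If $c'=c$, equality holds at $\rho=1$. Comparing derivatives there gives $S(c)=r(c)^2+c\cdot\ell(c)$, and hence $S-P=r^2/2$ on $\Gamma$.

For general $c'$, the function $G$ is convex, so it lies above its tangent at $1$, which is $\rho S(c')-r(c')^2/2$. Therefore

$$S(c')\le\frac{\rho\,r(c)^2}2+\frac{r(c')^2}{2\rho}+c'\cdot\ell(c).$$

Taking the infimum over $\rho$ gives (5). By (5) and $S\le\bar S$, we have $\Psi_Z(r(c),c)=S(c)$, so (3) gives the last claim. □

**Proposition 3.** *Let $\Psi_N$ and $\Psi$ be profiles, fix $c$, and suppose that $\Psi_N(R,c)\to\Psi(R,c)$ for every $R\ge0$. Then $S_N(tc)/t\to S(tc)/t$ for every $t>0$. The convergence is uniform in $t$ if all these profiles are full at $c$.*

*Proof.* Monotone functions on a compact interval that converge pointwise to a continuous function converge uniformly. By homogeneity, this applies to $\Psi_N(\cdot,tc)$ on $[0,2\sqrt{tc_+}]$. That interval contains all the maximizers, since $P\ge0$ gives $R^2/2\le S\le2tc_+$ for any profile. Uniqueness of the limiting maximizer yields $R_N(tc)\to R(tc)$, and so $S_N(tc)\to S(tc)$.

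By Proposition 1, the functions $S_N(tc)/t$ and $S(tc)/t$ extend continuously and monotonically to $t\in[0,\infty]$. We have convergence at $\infty$, and also at $0$ if the profiles are full at $c$. The same fact about monotone functions now gives uniformity. □

## 5 Relationship between the Parameter Spaces

We now state three theorems. The first describes the values that a parameter map can take on a finite grid. The second gives the best inequality between two such values. The third, which is the main result, describes the possible maps on all of $\Omega$.

**Theorem 1.** *Let $(C_k,\gamma_k)\in\Omega$ for $k=1,\dots,K$, with corresponding points $c^k\in Q$. A vector $(\nu_1,\dots,\nu_K)$ is a limit of vectors $(\nu(C_k,\gamma_k))_k$ produced by training sets if and only if there are $r_k\ge0$ and $\ell_k\in[0,\infty)^2$ with*

$$C_k\nu_k=r_k^2+c^k\cdot\ell_k,\qquad \nu_k\le\nu_{\max}(\gamma_k),\qquad C_k\nu_k\le r_jr_k+c^k\cdot\ell_j\quad(j\ne k).\tag{6}$$

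*The training sets can be taken in $\mathbb R^4$. If all $r_k>0$ and the inequalities in (6) are strict, then a single training set in $\mathbb R^4$ has $\nu(C_k,\gamma_k)=\nu_k$ for all $k$.*

**Theorem 2.** *Let $(C,\gamma),(C',\gamma')\in\Omega$. Let $M$ and $m$ be the larger and the smaller of $C_+'/C_+$ and $C_-'/C_-$, and define*

$$\Lambda(M,m)=\begin{cases}1,& M+\sqrt{M(M-m)}\le1,\\[1ex] M+\dfrac{M-m}{(\sqrt M+\sqrt{M-m})^2-1},&\text{otherwise.}\end{cases}$$

*Every parameter map satisfies*

$$C'\nu(C',\gamma')\le\Lambda(M,m)\,C\nu(C,\gamma).\tag{7}$$

*For each pair of parameter settings, $\Lambda(M,m)$ is the smallest constant with this property, even among training sets in $\mathbb R^4$. Every parameter map also satisfies*

$$|\nu(C,\gamma)-\nu(C,\gamma')|\le\tfrac12\sqrt{|\gamma-\gamma'|}+2|\gamma-\gamma'|.\tag{8}$$

*For $\pi=1/2$, neither the exponent nor the coefficient of the leading term in (8) can be improved.*

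**Theorem 3.** *Let $\mathcal N_d$ be the set of uniform limits on $\Omega$ of parameter maps of training sets in $\mathbb R^d$.*

1. *Every parameter map, for any kernel, is admissible, and so is every uniform limit of such maps.*
2. *Every admissible function belongs to $\mathcal N_4$.*
3. *The dimension four is optimal. More precisely,*
$$\mathcal N_1\subsetneq\mathcal N_2\subsetneq\mathcal N_3\subsetneq\mathcal N_4=\mathcal N_5=\cdots=\{\text{admissible functions}\}.$$
4. *Fix $\gamma$. A function $g:(0,\infty)\to[0,\infty)$ is a uniform limit of sections $\nu(\cdot,\gamma)$ of parameter maps if and only if it is continuous and nonincreasing, $g(0+)=\nu_{\max}(\gamma)$, and $C^2\int_C^\infty g(t)t^{-2}dt$ is concave in $C$. Here training sets in $\mathbb R^1$ suffice.*

**Remark.** *Condition (A2) strengthens the theorems of [4, 5] even for fixed $\gamma$. For smooth $g$, differentiating twice shows that the concavity in part 4 is equivalent to*

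$$-g'(C)\le2\int_C^\infty\frac{g(C)-g(t)}{t^2}\,dt .$$

*Thus the rate at which $\nu$ falls is limited by how much it has yet to fall. For example, $\nu_{\max}e^{-C}$ satisfies (A1) but violates this inequality for $C>2$.*

**Remark.** *With $\gamma'=\gamma$, inequality (7) says that $\nu$ is nonincreasing and $C\nu$ is nondecreasing in $C$. The analogous monotonicity fails when only one penalty moves, and Theorem 2 measures the failure. Note that $\nu_+=C\nu/(2\pi C_+)$. Multiplying $C_+$ by $M>1$, with $C_-$ fixed, multiplies $\nu_+$ by at most*

$$\frac{\Lambda(M,1)}M=\frac{1+M+\sqrt{M(M-1)}}{2M}\le\frac98,$$

*and the last inequality is an equality at $M=4/3$. So penalizing a class more heavily can raise the bound on its margin errors, and the supremum of the factor is $9/8$. Likewise, lowering $C_-$ with $C_+$ fixed can raise $\sum_i\alpha_i^*$, and the supremum of the factor is $\sup_{m<1}\Lambda(1,m)=4/3$.*

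**Remark.** *The convergence in Theorem 3 is uniform as $C\to\infty$, so it also controls the threshold $\nu_*$. The uniform limits of threshold curves $\gamma\mapsto\nu_*(\gamma)$ are exactly the concave functions $h$ with $0\le h\le\nu_{\max}$. Indeed, $C\nu_*(\gamma)=\Psi(0,c)$ is concave in $c$. Conversely, $\min\{\bar S(c),\,Ch(\gamma)+R\}$ is a full profile, and by Proposition 1 it gives an admissible function with limit $h$ as $C\to\infty$.*

## 6 Conclusion

The monotonicity proved in [5], together with one concavity condition, accounts for every property of the parameter map that holds for all training sets and is preserved by uniform limits. A linear SVM with four features already displays all of this behavior, and fewer features do not. The inequalities (6) and (7) give optimal data-independent limits on how $\nu$ can vary over a grid of penalties.

These are worst-case results. Theorem 3 describes the closure of the set of parameter maps, and the approximating training sets grow in size and may contain distant outliers. Particular data distributions may obey stronger estimates.

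## 7 Proof of Theorems

We work with the rescaled problem (1). The first lemma builds a training set with prescribed feasible dual points and prescribed losses.

**Lemma 1.** *Let $V$ be a Euclidean space and let $\mathbf a,\mathbf p_+,\mathbf p_-\in V$. For $k=1,\dots,K$, let $c^k\in Q$, $\mathbf v_k\in V$ and $0<S_k<\bar S(c^k)$. For all sufficiently large $n_+$ and $n_-$, there is a training set in $V$ with these class sizes and the following properties.*

1. *For each $k$, some $\boldsymbol\beta^k\in F(c^k)$ has $\sum_i\beta_i^k=S_k$ and $\mathbf w(\boldsymbol\beta^k)=\mathbf v_k$.*
2. *Suppose that $\langle\mathbf w,\mathbf a\rangle=1$, that $\ell=(\langle\mathbf w,\mathbf p_+\rangle,\langle\mathbf w,\mathbf p_-\rangle)$ is nonnegative, and that $S_k\le\langle\mathbf w,\mathbf v_k\rangle+c^k\cdot\ell$ for all $k$. Then $L(\mathbf w,0)=\ell$.*

*Proof.* Take $n_\pm\ge K+2$ so large that

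$$2\le\frac{n_\pm S_k}{2c^k_\pm}\le n_\pm-K+1\qquad\text{for all }k,\tag{9}$$

and define

$$\mathbf q_k=\frac{S_k\mathbf a-\mathbf v_k-c_+^k\mathbf p_+-c_-^k\mathbf p_-}{c_+^k+c_-^k}.$$

Let the vectors $y_i\mathbf x_i$ for $i\in I_\pm$ be

$$\mathbf a-n_\pm\mathbf p_\pm,\qquad \mathbf a-n_\pm\mathbf q_1,\ \dots,\ \mathbf a-n_\pm\mathbf q_K,$$

together with $n_\pm-K-1$ copies of $\mathbf a$.

To define $\boldsymbol\beta^k$ on $I_\pm$, give weight $c^k_\pm/n_\pm$ to each of $\mathbf a-n_\pm\mathbf p_\pm$ and $\mathbf a-n_\pm\mathbf q_k$. Spread the weight $S_k/2-2c^k_\pm/n_\pm$ evenly over the copies of $\mathbf a$, and give the other points weight zero. The box constraints hold by (9), and each class has total weight $S_k/2$. Also,

$$\mathbf w(\boldsymbol\beta^k)=S_k\mathbf a-c_+^k\mathbf p_+-c_-^k\mathbf p_--(c_+^k+c_-^k)\mathbf q_k=\mathbf v_k .$$

For $\mathbf w$ as in part 2, the residuals of $(\mathbf w,0)$ on $I_\pm$ are $n_\pm\ell_\pm\ge0$, the numbers $n_\pm\langle\mathbf w,\mathbf q_k\rangle\le0$, and zeros. Their positive parts have average $\ell_\pm$. □

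**Lemma 2.** *Let $Z\subset[0,\infty)\times[0,\infty)^2$ be nonempty, and let $d\le4$ be the dimension of the span of the vectors $(1,r,\ell)\in\mathbb R^4$ with $(r,\ell)\in Z$. There are training sets in $\mathbb R^d$, with $n_+/n=\pi$, whose profiles $\Psi_N$ converge pointwise to $\Psi_Z$.*

*Proof.* Let $V$ be this span, with the inner product

$$\langle\boldsymbol\theta,\boldsymbol\theta'\rangle_N=\theta_2\theta_2'+N^{-2}\sum_{j=1}^4\theta_j\theta_j' .$$

It is isometric to $\mathbb R^d$. Let $\mathbf a,\mathbf z,\mathbf p_+,\mathbf p_-\in V$ represent the four coordinate functionals, in this order. Since $|\theta_2|\le\|\boldsymbol\theta\|_N$, we have $\|\mathbf z\|_N\le1$.

Enumerate the rational points of $[0,\infty)\times Q$ as $(R_k,c^k)$. For $N\ge2$, apply Lemma 1 to the indices $k\le N$ with $\Psi_Z(R_k,c^k)>0$, taking

$$S_k=(1-1/N)\,\Psi_Z(R_k,c^k),\qquad\mathbf v_k=R_k\mathbf z,$$

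and choosing $n_+/n=\pi$. Part 1 gives $\liminf_N\Psi_N\ge\Psi_Z$ at every rational point. For any $(R,c)$ and $0<\delta<1$, some rational point lies coordinatewise between $(1-\delta)(R,c)$ and $(R,c)$. Monotonicity and homogeneity therefore give $\liminf_N\Psi_N\ge\Psi_Z$ everywhere.

For $(r,\ell)\in Z$, the vector $\mathbf w=(1,r,\ell)$ meets the hypotheses of part 2, because $\langle\mathbf w,\mathbf v_k\rangle_N=rR_k$. Hence $L(\mathbf w,0)=\ell$, and (2) gives

$$\Psi_N(R,c)\le\|\mathbf w\|_NR+c\cdot\ell\ \longrightarrow\ rR+c\cdot\ell .$$

Since also $\Psi_N\le\bar S$, we conclude that $\limsup_N\Psi_N\le\Psi_Z$. □

These lemmas suffice for the first two theorems.

*Proof of Theorem 1.* For a training set, (6) follows from Propositions 1 and 2. The equalities in (6) bound $r_k$ and $\ell_k$, because both coordinates of $c^k$ are positive. Solvability of (6) therefore passes to limits.

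Conversely, assume (6), and put $S_k=C_k\nu_k$ and $Z=\{(r_k,\ell_k)\}_k$. Then $\Psi_Z(r_k,c^k)=S_k$, so $S_Z(c^k)=S_k$ by (3). Lemma 2 and Proposition 3 supply the approximating training sets in $\mathbb R^4$.

Now assume the strict hypotheses. Put $\mathbf h_k=(1,\ell_k)\in\mathbb R^3$ and, for small $\varepsilon>0$,

$$\mathbf v_k=\Big(\sqrt{r_k^2-\varepsilon^2\|\mathbf h_k\|^2},\ \varepsilon\mathbf h_k\Big)\in\mathbb R^4 .$$

Then $\|\mathbf v_k\|=r_k$, and $\langle\mathbf v_j,\mathbf v_k\rangle\to r_jr_k$ as $\varepsilon\to0$. Fix $\varepsilon$ so that $S_k\le\langle\mathbf v_j,\mathbf v_k\rangle+c^k\cdot\ell_j$ for all $j,k$. Apply Lemma 1 with $\mathbf a,\mathbf p_+,\mathbf p_-$ equal to $1/\varepsilon$ times the last three standard basis vectors. It gives $L(\mathbf v_k,0)=\ell_k$.

At $c^k$, the classifier $(\mathbf v_k,0)$ has primal value $r_k^2/2+c^k\cdot\ell_k$, and $\boldsymbol\beta^k$ has dual value $S_k-r_k^2/2$. These are equal, so $\boldsymbol\beta^k$ is optimal and $S(c^k)=S_k$. □

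*Proof of Theorem 2.* Write $S=C\nu(C,\gamma)$ and $S'=C'\nu(C',\gamma')$, and let $(r,\ell)$ and $(r',\ell')$ solve (6) for these two points. Since $mc\le c'\le Mc$ coordinatewise,

$$S'\le rr'+M(S-r^2),\qquad mS\le m\,rr'+S'-r'^2.\tag{10}$$

Put $\sigma=\sqrt M$, $\tau=\sqrt{M-m}$ and $\kappa=\sigma+\tau$. The first case in the definition of $\Lambda$ is $\sigma\kappa\le1$. Using $m+\kappa^2=2\sigma\kappa$ and then the sum of the inequalities in (10), we obtain

$$(\kappa^2-1)(rr'-Mr^2)+(r'-\sigma\kappa r)^2=r'^2-(1+m)rr'+Mr^2\le\tau^2S.\tag{11}$$

Whenever $\kappa>1$, the first inequality in (10) now gives

$$S'\le\Big(M+\frac{\tau^2}{\kappa^2-1}\Big)S.\tag{12}$$

If $\sigma\kappa>1$, then $\kappa>1$, and (12) is (7). If $\sigma\kappa\le1$, then either $c'=c$, which is trivial, or $m<1$. In the latter case, increase $M$ until $\sigma\kappa=1$. The bound $c'\le Mc$, and hence (10), remains valid. Now $\tau>0$ and $\kappa^2-1=\kappa\tau$, so the factor in (12) is $\sigma^2+\tau/\kappa=\sigma\kappa=1$. This proves (7).

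For sharpness, take any $S>0$ with $S\le\bar S(c)$ and $S':=\Lambda S\le\bar S(c')$. By Theorem 1, it suffices to solve (6). If $\sigma\kappa\le1$, take $r=r'=\sqrt S$ and $\ell=\ell'=0$. Otherwise take

$$r^2=\frac{\tau S}{\sigma(\kappa^2-1)},\qquad r'=\sigma\kappa r .$$

Equality then holds in (11) and in the first part of (10), hence also in the second part. Since $\kappa^2-1>\kappa\tau$, we have $r^2\le rr'\le S$, and therefore $S'-r'^2=m(S-rr')\ge0$. Choose $\ell\ge0$ supported on a coordinate where $c'_\pm/c_\pm=M$, with $c\cdot\ell=S-r^2$. Choose $\ell'\ge0$ supported on a coordinate where the ratio is $m$, with $c'\cdot\ell'=S'-r'^2$. The equalities in (10) then show that (6) holds.

To prove (8), let $C'=C$ and $h=|\gamma'-\gamma|>0$. Then $m<1<M$ and $\tau^2=h/(\gamma(1-\gamma))$. Hence $M-1\le\tau^2$ and $\kappa^2-1\ge2\tau$, so $\Lambda-1\le\tau^2+\tau/2$. Bounding the minimum in $\nu_{\max}$ by the average with weights $1-\gamma$ and $\gamma$ gives $\nu_{\max}(\gamma)\le2\gamma(1-\gamma)$. Thus

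$$\nu(C,\gamma')-\nu(C,\gamma)\le2h+\sqrt{\gamma(1-\gamma)h}\le2h+\tfrac12\sqrt h,$$

and (8) follows by symmetry.

Finally, let $\pi=\gamma=1/2$ and $\gamma'=1/2+h$, so that $\Lambda=1+\sqrt h+O(h)$. The sharpness construction allows the limiting values $\nu(C,\gamma')=1/2-h$ and $\nu(C,\gamma)=(1/2-h)/\Lambda$. Their difference is $\frac12\sqrt h+O(h)$. □

Two more lemmas are needed for Theorem 3. The first handles fixed $\gamma$ by the familiar recovery of a distribution from its Lorenz curve.

**Lemma 3.** *Let $\Psi$ be a profile that is full at $c$. There are training sets in $\mathbb R^1$, with $n_+/n=\pi$, whose profiles converge to $\Psi$ at $(R,c)$ for every $R\ge0$.*

*Proof.* By symmetry between the classes, assume $c_+\le c_-$. For $0\le t<2c_+$, let $\varphi(t)=\min\{R\ge0:\Psi(R,c)\ge t\}$. This function is finite, convex and nondecreasing, and $\varphi(0)=0$. With $N=n_+$ and $t_j=2c_+j/(N+1)$, put the negative points at $0$ and the positive points at

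$$x_j=\frac N{c_+}\big(\varphi(t_j)-\varphi(t_{j-1})\big),\qquad j=1,\dots,N.$$

Then $0\le x_1\le\dots\le x_N$. Among $\boldsymbol\beta\in F(c)$ with sum at least $2c_+j/N$, the value $|\mathbf w(\boldsymbol\beta)|$ is minimized by giving full weight to $x_1,\dots,x_j$. The negative class can balance this weight because $c_+\le c_-$. The minimum is $\varphi(t_j)$. Hence, for $j=0,\dots,N$,

$$\Psi_N(R,c)\ge\frac{2c_+j}N\quad\Longleftrightarrow\quad\Psi(R,c)\ge\frac{2c_+j}{N+1}.$$

Both profiles take values in $[0,2c_+]$, so they differ by at most $4c_+/N$. Let $N\to\infty$ through values compatible with $\pi$. □

The last lemma is the obstruction in low dimensions. It is akin to the fact that $\max\{0,s,t\}$ is not a finite linear combination of hinge functions of affine forms [17]. Here the argument must also survive limits in which the data are unbounded.

For $s=(s_+,s_-)$, let

$$f_0=100-4s_+-4s_-,\quad f_1=104-12s_-,\quad f_2=104-12s_+,\quad f_3=95-3s_+-3s_- .$$

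Define $r_j>0$ and $\ell_j\in[0,\infty)^2$ by $f_j(s)=(2-s\cdot\ell_j)/r_j$. The vectors $(1,r_j,\ell_j)$ are positive multiples of

$$(50,1,4,4),\quad(52,1,0,12),\quad(52,1,12,0),\quad(95/2,1,3,3).$$

Their determinant has absolute value $72$, so the vectors $(1,r_j,\ell_j)$ are linearly independent. Call $j$ *active* at $s$ if $f_j(s)$ is the largest of the four values. We use nine points, with the active values shown in bold.

| $s$ | (2,2) | (4,2) | (2,4) | (3,3) | (1,1) | (3,2) | (2,3) | (7,18) | (18,7) |
|---|---|---|---|---|---|---|---|---|---|
| $f_0$ | **84** | 76 | 76 | 76 | **92** | **80** | **80** | 0 | 0 |
| $f_1$ | 80 | **80** | 56 | 68 | **92** | **80** | 68 | −112 | **20** |
| $f_2$ | 80 | 56 | **80** | 68 | **92** | 68 | **80** | **20** | −112 |
| $f_3$ | 83 | 77 | 77 | **77** | 89 | **80** | **80** | **20** | **20** |

**Lemma 4.** *Let $d\in\{1,2,3\}$, $J=\{0,\dots,d\}$ and $Z=\{(r_j,\ell_j):j\in J\}$. No sequence of training sets in $\mathbb R^d$ has $S_N\to S_Z$ pointwise on $Q$.*

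*Proof.* Suppose such a sequence exists. By (4) and dominated convergence, $P_N\to P_Z$ pointwise. All limits below are as $N\to\infty$, and we suppress $N$ in the notation for solutions and residuals.

Let $s$ be a point of the table at which $j\in J$ is active. Put $t=r_j/f_j(s)$ and $c=ts$. For $k\in J$,

$$r_kr_j+c\cdot\ell_k=2t+tr_k\big(f_j(s)-f_k(s)\big)\ge2t,\tag{13}$$

with equality exactly when $k$ is active at $s$. Also $\bar S(c)\ge2t$. So (3) gives $R_Z(c)=r_j$ and $S_Z(c)=2t$.

*Step 1: a classifier for each $j\in J$.* Choose $s$ among the first four columns so that only $j$ is active, and define $c$ as above. Since $s_\pm>1$, the $j$th term is the unique smallest term in $\Psi_Z(r_j,c)$. This persists near $c$, so (3) gives $P_Z(c')=r_j^2/2+c'\cdot\ell_j$ for $c'$ near $c$.

Let $(\mathbf w_j,b_j)$ be optimal at $c$ for the $N$th training set. Then

$$P_N(c')\le P_N(c)+(c'-c)\cdot L(\mathbf w_j,b_j).$$

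Take $c'-c$ to be a small positive or negative multiple of each coordinate vector, and pass to the limit. This gives $L(\mathbf w_j,b_j)\to\ell_j$. Then $P_N(c)\to P_Z(c)$ gives $\|\mathbf w_j\|\to r_j$. Write $e_j$ for the residual function of $(\mathbf w_j,b_j)$, and $E_\pm$ for the average over $I_\pm$.

*Step 2: approximate complementary slackness.* Let $s$ be one of the last five columns, and let $A$ be the set of indices in $J$ that are active there. If $A$ is nonempty, use any one of its elements to define $c=ts$. Let $\boldsymbol\beta$ be dual optimal at $c$, and put $g(i)=\beta_i/u_i\in[0,1]$. Then

$$\sum_i\beta_i\to2t,\qquad E_\pm g\to1/s_\pm,\qquad\|\mathbf w(\boldsymbol\beta)\|^2=2\big(S_N(c)-P_N(c)\big)\to R_Z(c)^2>0.$$

By Step 1 and (13), each $k\in A$ satisfies

$$\|\mathbf w_k\|\,\|\mathbf w(\boldsymbol\beta)\|+c\cdot L(\mathbf w_k,b_k)-\sum_i\beta_i\to0 .$$

By (2) and the Cauchy–Schwarz inequality, the angle between $\mathbf w_k$ and $\mathbf w(\boldsymbol\beta)$ tends to zero, and

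$$E_\pm\big[(1-g)e_k^++g\,e_k^-\big]\to0\qquad(k\in A).\tag{14}$$

Any two indices are active together at one of $(1,1)$, $(3,2)$, $(2,3)$. Also $\min(e_j^+,e_k^-)\le(1-g)e_j^++g\,e_k^-$. Hence, for all $j,k\in J$,

$$\langle\mathbf w_j,\mathbf w_k\rangle\to r_jr_k,\qquad E_\pm\min(e_j^+,e_k^-)\to0.\tag{15}$$

*Step 3: each class has a point where all residuals are small.* Fix $\delta>0$, and let $s$, $A$ and $g$ be as in Step 2. The indicator that $e_k>\delta$ for some $k\in A$ is at most $g+\delta^{-1}\sum_{k\in A}(1-g)e_k^+$. By (14), this occurs on a fraction at most $1/s_\pm+o(1)$ of $I_\pm$. In the same way, $e_k<-\delta$ for some $k\in A$ on a fraction at most $1-1/s_\pm+o(1)$. Both bounds are trivial if $A$ is empty.

The active sets at $(3,2)$ and $(7,18)$ together cover $J$, and so do those at $(1,1)$ and $(2,3)$. Use the first pair for positive residuals and the second pair for negative residuals. The fraction of $I_+$ on which $\max_{k\in J}|e_k|>\delta$ is then at most

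$$\frac13+\frac17+0+\frac12+o(1)=\frac{41}{42}+o(1).$$

The pairs $(2,3),(18,7)$ and $(1,1),(3,2)$ give the same bound for $I_-$. Since $41/42<1$ and $\delta$ is arbitrary,

$$\min_{i\in I_\pm}\ \max_{k\in J}|e_k(i)|\to0.\tag{16}$$

*Step 4: the losses are asymptotically linear.* Let $B=\{i:\sum_{k\in J}e_k(i)\ge0\}$. On $B$ we have $e_j^-\le\sum_ke_k^+$, and off $B$ we have $e_j^+\le\sum_ke_k^-$. It follows that

$$0\le e_j^+-e_j\mathbf 1_B\le\sum_{k\in J}\big[\min(e_j^+,e_k^-)+\min(e_k^+,e_j^-)\big].$$

By (15) and Step 1,

$$E_\pm[e_j\mathbf 1_B]\to(\ell_j)_\pm.\tag{17}$$

*Step 5: the contradiction.* The $d+1$ vectors $\mathbf w_j$ lie in $\mathbb R^d$. So there is a unit vector $(\omega_j)_{j\in J}$, depending on $N$, with $\sum_j\omega_j\mathbf w_j=0$. Taking the inner product with $\mathbf w_0$ and using (15) gives $\sum_j\omega_jr_j\to0$.

On $I_\pm$, the function $\sum_j\omega_je_j$ equals the constant $\eta_\pm=\sum_j\omega_j(1\mp b_j)$. By (16), $\eta_\pm\to0$. Therefore $2\sum_j\omega_j=\eta_++\eta_-\to0$, and by (17),

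$$\sum_j\omega_j(\ell_j)_\pm=\eta_\pm E_\pm\mathbf 1_B+o(1)\to0 .$$

Thus $\sum_j\omega_j(1,r_j,\ell_j)\to0$. This is impossible, because $(\omega_j)$ is a unit vector and the fixed vectors $(1,r_j,\ell_j)$ are linearly independent. □

We can now prove the main theorem.

*Proof of Theorem 3.* For part 1, the profile of a training set is full, so its parameter map is admissible by Proposition 1. Condition (A1) is preserved by uniform limits. So is (A2), since changing $\nu$ by at most $\varepsilon$ changes the quantity in (A2) by at most $C\varepsilon$.

For part 2, let $\nu$ be admissible and put $S(c)=C\nu(C,\gamma)$. By Proposition 2 with $\Gamma=Q$, we have $S=S_Z$ for some $Z$. By (A1) and Proposition 1, the profile $\Psi_Z$ is full. Lemma 2 and Proposition 3 give training sets in $\mathbb R^4$ whose parameter maps $\nu_N$ converge to $\nu$ uniformly in $C$ for each fixed $\gamma$. Every $\nu_N$ satisfies (8), and hence so does $\nu$. Using a finite $h$-net of $(0,1)$, we obtain

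$$\limsup_{N\to\infty}\ \sup_\Omega|\nu_N-\nu|\le\sqrt h+4h$$

for every $h>0$. Thus $\nu\in\mathcal N_4$.

For part 3, the inclusions are immediate and the equalities follow from parts 1 and 2. Let $d\le3$ and take $Z$ as in Lemma 4. It is finite and every $r_j$ is positive, so $\Psi_Z$ is full. The vectors $(1,r_j,\ell_j)$, $j\in J$, span a space of dimension $d+1$. Lemma 2 and the argument for part 2 show that $S_Z/C\in\mathcal N_{d+1}$. Lemma 4 shows that $S_Z/C\notin\mathcal N_d$.

For part 4, necessity follows as in part 1. Conversely, let $\Gamma$ be the ray determined by $\gamma$, and put $S(c)=Cg(C)$ on $\Gamma$. Proposition 2 gives a set $Z$ with $S=S_Z$ on $\Gamma$, and Proposition 1 shows that $\Psi_Z$ is full at each point of $\Gamma$. Lemma 3 and Proposition 3 then give training sets in $\mathbb R^1$ with $\nu_N(\cdot,\gamma)\to g$ uniformly. □

## References

[1] E. Osuna, R. Freund, and F. Girosi, "Support vector machines: Training and applications," MIT Artificial Intelligence Laboratory, A.I. Memo No. 1602, 1997.

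[2] B. Schölkopf, A. J. Smola, R. C. Williamson, and P. L. Bartlett, "New support vector algorithms," *Neural Computation*, vol. 12, pp. 1207–1245, 2000.

[3] H. G. Chew, R. E. Bogner, and C. C. Lim, "Dual-ν support vector machine with error rate and training size biasing," in *Proc. ICASSP*, 2001, pp. 1269–1272.

[4] C. C. Chang and C. J. Lin, "Training ν-support vector classifiers: Theory and algorithms," *Neural Computation*, vol. 13, pp. 2119–2147, 2001.

[5] M. A. Davenport, "The 2ν-SVM: A cost-sensitive extension of the ν-SVM," Rice University, Tech. Rep. TREE 0504, 2005.

[6] M. A. Davenport, R. G. Baraniuk, and C. D. Scott, "Tuning support vector machines for minimax and Neyman-Pearson classification," *IEEE Trans. on Pattern Analysis and Machine Intelligence*, vol. 32, no. 10, pp. 1888–1898, 2010.

[7] H. G. Chew and C. C. Lim, "On regularisation parameter transformation of support vector machines," *J. Industrial and Management Optimization*, vol. 5, no. 2, pp. 403–415, 2009.

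[8] D. J. Crisp and C. J. C. Burges, "A geometric interpretation of ν-SVM classifiers," in *Advances in Neural Information Processing Systems 12*, 2000.

[9] E. Pinsky, "Support vector machines as degenerate Fermi and Bose systems: Exclusion, residual entropy and condensation in margin classifiers," arXiv:2612.11257, 2026.

[10] T. Hastie, S. Rosset, R. Tibshirani, and J. Zhu, "The entire regularization path for the support vector machine," *J. Machine Learning Research*, vol. 5, pp. 1391–1415, 2004.

[11] F. R. Bach, D. Heckerman, and E. Horvitz, "Considering cost asymmetry in learning classifiers," *J. Machine Learning Research*, vol. 7, pp. 1713–1741, 2006.

[12] M. Karasuyama, N. Harada, M. Sugiyama, and I. Takeuchi, "Multi-parametric solution-path algorithm for instance-weighted support vector machines," *Machine Learning*, vol. 88, no. 3, pp. 297–330, 2012.

[13] B. Gärtner, M. Jaggi, and C. Maria, "An exponential lower bound on the complexity of regularization paths," arXiv:0903.4817, 2009.

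[14] S. N. Afriat, "The construction of utility functions from expenditure data," *International Economic Review*, vol. 8, no. 1, pp. 67–77, 1967.

[15] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Mathematical Programming*, vol. 161, pp. 307–345, 2017.

[16] A. Greenbaum, V. Pták, and Z. Strakoš, "Any nonincreasing convergence curve is possible for GMRES," *SIAM J. Matrix Analysis and Applications*, vol. 17, no. 3, pp. 465–469, 1996.

[17] A. Mukherjee and A. Basu, "Lower bounds over Boolean inputs for deep neural networks with ReLU gates," arXiv:1711.03073, 2017.
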